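# The General Iterative Method beyond Monotonicity for Variational Inequality, Mixed Equilibrium, and Fixed Point Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The general iterative method of Marino and Xu is usually studied under the condition $\gamma\beta<\overline\gamma_1$, where $\overline\gamma_1$ is the bottom of the spectrum of a strongly positive operator $A$ and $\beta$ is the coefficient of the viscosity mapping $f$. For Lipschitz strong pseudocontractions $f$, we show that the exact threshold is the mean $(\overline\gamma_1+\overline\gamma_2)/2$ of the two lowest min–max values of $A$. Below it, under standard control conditions, every bounded sequence generated by the scheme of Wangkeeree and Wangkeeree (2009) is relatively compact, and its cluster points solve the associated, possibly nonmonotone, variational inequality. The sequence converges strongly if the solution set contains no arc. Above the threshold these conclusions can fail. The proof rests on a general principle. If a Lipschitz operator is strongly monotone merely on average over every circle, then the forward–backward method with a small step has a Lyapunov function, and each of its bounded orbits converges strongly. As applications, on bounded convex sets we obtain a dimension-free residual bound and a fixed point theorem without compactness.

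## 1. Introduction

In what follows, $H$ is a real Hilbert space of dimension at least two, and $C\subset H$ is nonempty, closed and convex. Given $\Theta:C\times C\to\mathbb R$ and $\varphi:C\to\mathbb R$, the mixed equilibrium problem of Ceng and Yao [1] asks for $x\in C$ with

$$\Theta(x,y)+\varphi(y)\ge\varphi(x),\quad\forall y\in C. \tag{1.1}$$

We write $\mathrm{MEP}(\Theta,\varphi)$ for its solution set. For $B:C\to H$, the set $\mathrm{VI}(B,C)$ consists of the $x\in C$ with $\langle Bx,y-x\rangle\ge0$ for all $y\in C$. The fixed point set of $T$ is $\operatorname{Fix}(T)$. We use three classes of mappings:

(i) $B$ is *$\alpha$-inverse-strongly monotone*, $\alpha>0$, if $\langle Bx-By,x-y\rangle\ge\alpha\|Bx-By\|^2$;

(ii) $T$ is *$k$-strictly pseudocontractive*, $0\le k<1$, if $\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2$;

(iii) $f$ is a *$\beta$-strong pseudocontraction*, $0<\beta<1$, if $\langle fx-fy,x-y\rangle\le\beta\|x-y\|^2$. Every $\beta$-contraction is one.

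Let $A$ be a bounded self-adjoint operator on $H$. Its two lowest min–max values are

$$\overline\gamma_1=\inf_{\|x\|=1}\langle Ax,x\rangle,\qquad \overline\gamma_2=\sup_{e\in H}\ \inf_{\|x\|=1,\ x\perp e}\langle Ax,x\rangle. \tag{1.2}$$

For a matrix they are the two smallest eigenvalues. We assume that $A$ is strongly positive, that is, $\overline\gamma_1>0$.

Following Moudafi [2] and Yamada [3], Marino and Xu [4] studied the iteration $x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n$ for a nonexpansive $T$ and a $\beta$-contraction $f$. Wangkeeree and Wangkeeree [5] extended it to the set

$$\Omega=\operatorname{Fix}(T)\cap\mathrm{VI}(B,C)\cap\mathrm{MEP}(\Theta,\varphi)$$

by the scheme

$$\begin{gathered}
u_n\in C,\quad\Theta(u_n,y)+\varphi(y)-\varphi(u_n)+\frac1{r_n}\langle y-u_n,u_n-x_n\rangle\ge0,\quad\forall y\in C,\\
y_n=\beta_nu_n+(1-\beta_n)Tu_n,\qquad v_n=P_C(y_n-\lambda_nBy_n),\\
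x_{n+1}=\alpha_n\gamma f(x_n)+\delta_nx_n+((1-\delta_n)I-\alpha_nA)v_n.
\end{gathered} \tag{1.3}$$

They proved strong convergence to the unique element of $\mathrm{VI}(A-\gamma f,\Omega)$. Like [4], their theorem requires

$$0<\gamma<\overline\gamma_1/\beta, \tag{1.4}$$

which makes $A-\gamma f$ strongly monotone.

The conditions on the control sequences have been relaxed many times; see [5, 6]. Less is known about (1.4). At its endpoint the operator $A-\gamma f$ is still monotone, and the problem is one of the hierarchical problems studied in [7–9] and, recently, in [10, 11]. Convergence of the iterates is usually obtained there under extra geometric conditions on the lower-level problem. Past the endpoint monotonicity may be lost. If $\gamma f$ has no potential, there is also no objective function to serve as a measure of progress. This leads to the following questions.

**Question 1.** (i) How large may $\gamma$ be if (1.3) is still to solve $\mathrm{VI}(A-\gamma f,\Omega)$?

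(ii) What property of an operator can replace both strong monotonicity and the existence of a potential?

Our answer to (ii) is the following notion.

**Definition 1.1.** Let $\mu>0$. A continuous mapping $F:H\to H$ is *$\mu$-strongly monotone in the mean* if

$$\frac1{2\pi}\int_0^{2\pi}\langle F(x+ru_\theta),u_\theta\rangle\,d\theta\ge\mu r,\qquad u_\theta=u\cos\theta+v\sin\theta, \tag{1.5}$$

for all $x\in H$, all $r>0$ and all orthonormal $u,v$.

Strong monotonicity is the same requirement with a pair of opposite points in place of the circle. For $F$ of class $C^1$, the divergence theorem shows that (1.5) is equivalent to

$$\langle F'(x)u,u\rangle+\langle F'(x)v,v\rangle\ge2\mu\quad\text{for all $x$ and all orthonormal }u,v. \tag{1.6}$$

Thus monotonicity may fail in one direction at each point, and that direction may vary with the point.

For Lipschitz $F$ satisfying (1.5) and a small step size, we construct a Lyapunov function for the forward–backward method (Theorem 3.1) and prove that its bounded orbits converge strongly (Theorem 3.2). We then show that bounded sequences generated by (1.3) approach the solution set when

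$$0<\gamma<\frac{\overline\gamma_1+\overline\gamma_2}{2\beta} \tag{1.7}$$

(Theorem 3.3). This range is larger than (1.4) whenever $\overline\gamma_1<\overline\gamma_2$. For Lipschitz strong pseudocontractions the threshold is sharp for every $A$ (Theorem 3.5). For contractions we only locate the threshold for $\gamma\beta$ between the arithmetic and quadratic means of $\overline\gamma_1,\overline\gamma_2$.

The closest earlier result is Smith's autonomous convergence theorem [12], developed by Li and Muldowney [13]; see also [14]. It treats the equation $\dot x=-F(x)$ for $C^1$ fields on $\mathbb R^n$ under a condition like (1.6). We take from that work the idea that (1.6) contracts areas. Its convergence proofs use Pugh's closing lemma and give no rate. We instead sum the pullbacks of a differential form, which allows convex constraints, nonsmooth operators and infinite dimension. For unconstrained linear fields, the continuous-time version of our construction reduces to a decomposition of Kwon, Ao and Thouless [15]. The last step in the proof of Theorem 3.3 follows Benaïm [16, Proposition 6.4].

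## 2. Preliminaries

We denote weak convergence by $\rightharpoonup$ and the segment from $x$ to $y$ by $[x,y]$. The following facts can be found in [17].

- For a proper lower semicontinuous convex $\phi$, the operator $\operatorname{prox}_\phi=(I+\partial\phi)^{-1}$ is firmly nonexpansive and is the gradient of a convex function. The projection $P_C$ is a special case, and $\langle x-P_Cx,y-P_Cx\rangle\le0$ for $y\in C$.
- For $\lambda>0$ we have $\mathrm{VI}(B,C)=\operatorname{Fix}(P_C(I-\lambda B))$.
- If $B$ is $\alpha$-inverse-strongly monotone and $0<\lambda\le2\alpha$, then $I-\lambda B$ is nonexpansive.

**Lemma 2.1** (see [18]). *Let $a_n\ge0$, $s_n\in[0,1]$ and $\sum s_n=\infty$. If $a_{n+1}\le(1-s_n)a_n+s_nb_n$ for large $n$, then $\limsup a_n\le\max\{0,\limsup b_n\}$.*

**Lemma 2.2** ([19]). *Let $T:C\to C$ be $k$-strictly pseudocontractive. Then $\operatorname{Fix}(T)$ is closed and convex, and $tI+(1-t)T$ is nonexpansive for $t\in[k,1]$. If $w_n\in C$, $w_n\rightharpoonup q$ and $w_n-Tw_n\to0$, then $Tq=q$.*

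We assume that $\varphi:C\to\mathbb R$ is convex and lower semicontinuous, and that for all $x,y,z\in C$:

(A1) $\Theta(x,x)=0$;

(A2) $\Theta(x,y)+\Theta(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;

(A4) $\Theta(x,\cdot)$ is convex and lower semicontinuous.

The bifunction $\Theta(x,y)+\varphi(y)-\varphi(x)$ has the same four properties, so [20, Lemma 2.12] gives the next lemma.

**Lemma 2.3.** *For $r>0$ and $x\in H$ there is exactly one $u=T_rx\in C$ such that*

$$\Theta(u,y)+\varphi(y)-\varphi(u)+\tfrac1r\langle y-u,u-x\rangle\ge0,\quad\forall y\in C.$$

*The mapping $T_r$ is firmly nonexpansive, and $\operatorname{Fix}(T_r)=\mathrm{MEP}(\Theta,\varphi)$.*

We need two consequences of the min–max principle [21, Section XIII.1]. First, the eigenvalues $a_1\le a_2$ of the compression of $A$ to a plane satisfy $a_i\ge\overline\gamma_i$, and a suitable plane makes both differences arbitrarily small. Second, if $\overline\gamma_1<\overline\gamma_2$, then $\overline\gamma_1$ has a unit eigenvector $e$, and $A\ge\overline\gamma_2I$ on $e^\perp$. If $\overline\gamma_1=\overline\gamma_2$, we let $e$ be any unit vector.

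**Lemma 2.4.** *Let $f:H\to H$ be a Lipschitz $\beta$-strong pseudocontraction, let (1.7) hold, and put $F=A-\gamma f$ and $K=\overline\gamma_2-\overline\gamma_1$. Then:*

(i) *$F$ is strongly monotone in the mean with constant $\mu=\frac12(\overline\gamma_1+\overline\gamma_2)-\gamma\beta$;*

(ii) *$F_0=F+K\langle\cdot,e\rangle e$ is strongly monotone with constant $\nu=\overline\gamma_2-\gamma\beta>0$.*

*Proof.* Pairing $\theta$ with $\theta+\pi$, we write the left side of (1.5) as

$$\frac1{4\pi}\int_0^{2\pi}\langle F(x+ru_\theta)-F(x-ru_\theta),u_\theta\rangle\,d\theta\ge r\Big(\frac{\langle Au,u\rangle+\langle Av,v\rangle}2-\gamma\beta\Big)\ge\mu r.$$

Part (ii) follows from $A+K\langle\cdot,e\rangle e\ge\overline\gamma_2I$. □

## 3. Main Results

We first treat a general operator and then return to (1.3). If $F$ is $L$-Lipschitz and satisfies (1.5), the pairing above shows that $\mu\le L$. We put

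$$\kappa=L/\mu\ge1,\qquad h_0=\frac1{200\kappa^2L}.$$

**Theorem 3.1.** *Let $F:H\to H$ be $L$-Lipschitz and $\mu$-strongly monotone in the mean. Let $P:H\to H$ be nonexpansive and the gradient of a convex function. For $0<h\le h_0$, put $\Psi=P\circ(I-hF)$ and $G=I-\Psi$. Then there is $V:H\to\mathbb R$ such that, for all $x,y\in H$,*

$$V(\Psi x)\le V(x)-\|Gx\|^2, \tag{3.1}$$

$$|V(x)-V(y)|\le200\kappa^2\|x-y\|\max_{[x,y]}\|G\|. \tag{3.2}$$

*Moreover, for every closed polygon $\Gamma$ and all $1$-Lipschitz functions $a,b:H\to\mathbb R$,*

$$\Big|\oint_\Gamma a\,db\Big|\le\frac2{h\mu}\oint_\Gamma\|G\|\,ds, \tag{3.3}$$

*where $ds$ denotes arc length.*

*Proof.* Since $G=(I-P)(I-hF)+hF$ and $I-P$ is nonexpansive, $G$ is $2$-Lipschitz. In Steps 1–3 we assume that $H$ is finite-dimensional and that $F,P$ are smooth. Then (1.6) holds, and $P'$ is symmetric with $0\le P'\le I$.

*Step 1. The mapping $\Psi$ contracts areas.* For a $2$-form $\sigma$, let $|\sigma|$ be the supremum of $|\sigma_x(u,v)|$ over all $x$ and all orthonormal $u,v$. Then $|\sigma_x(u,v)|\le|\sigma|\|u\|\|v\|$ for arbitrary $u,v$. For orthonormal $u,v$, (1.6) gives

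$$\|\Psi'u\|\|\Psi'v\|\le\tfrac12\big(\|u-hF'u\|^2+\|v-hF'v\|^2\big)\le1-2h\mu+h^2L^2\le1-h\mu.$$

Hence the pullback satisfies $|\Psi^*\sigma|\le(1-h\mu)|\sigma|$.

*Step 2. We correct a $1$-form to an exact one.* Let $\omega$ be a smooth $1$-form with $|d\omega|<\infty$. By Step 1, the closed forms $\Sigma_N=\sum_{j=0}^{N-1}(\Psi^j)^*d\omega$ converge uniformly to a continuous form $\Sigma$ with

$$|\Sigma|\le|d\omega|/(h\mu).$$

The homotopy $x-tGx$, $0\le t\le1$, joins $I$ to $\Psi$. Its homotopy operator is

$$(\mathcal I\sigma)_x(v)=\int_0^1\sigma_{x-tGx}\big(-Gx,\ v-tG'(x)v\big)\,dt.$$

Since $I-tG'=(1-t)I+t\Psi'$, we have

$$|(\mathcal I\sigma)_x(v)|\le(1+hL)|\sigma|\|Gx\|\|v\|. \tag{3.4}$$

The homotopy formula for closed forms gives $d(\mathcal I\Sigma_N)=\Psi^*\Sigma_N-\Sigma_N$. The right side telescopes, so

$$d(\omega+\mathcal I\Sigma_N)=(\Psi^N)^*d\omega\longrightarrow0\quad\text{uniformly}.$$

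By Stokes' theorem, the continuous form $\omega+\mathcal I\Sigma$ has integral zero around every triangle. Therefore

$$\omega+\mathcal I\Sigma=dU\quad\text{for some }U\in C^1(H). \tag{3.5}$$

For smooth $1$-Lipschitz $a,b$, take $\omega=a\,db$. Then $|d\omega|\le1$, and (3.3) follows from (3.4) and (3.5). Mollification extends it to all $1$-Lipschitz $a,b$.

*Step 3. We construct $V$.* Now take $\omega_x(v)=\langle Gx,v\rangle$. We have

$$G'=Q+E,\qquad Q=I-P',\qquad E=hP'F',$$

where $P'$ is evaluated at $x-hFx$. Here $Q$ is symmetric, $0\le Q\le I$, and $\|E\|\le hL$. The symmetric term does not contribute to $d\omega$. Thus $|d\omega|\le2hL$ and $|\Sigma|\le2\kappa$, and the function in (3.5) satisfies $\|\nabla U\|\le4\kappa\|G\|$.

Fix $x$ and put

$$g=Gx,\qquad g_s=G(x-sg),\qquad\ell^2=\int_0^1\|\dot g_s\|^2ds.$$

Then $g_1=G\Psi x$ and $\|g_s-g\|\le\ell$ for $s\in[0,1]$. Integrating (3.5) from $x$ to $\Psi x$, with the base points of $\Sigma$ suppressed, we obtain

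$$U(\Psi x)-U(x)=-\int_0^1\langle g_s,g\rangle\,ds+\int_0^1\!\!\int_0^1\Sigma(g_s,g+t\dot g_s)\,dt\,ds.$$

Since $\Sigma(g_s,g)=\Sigma(g_s-g,g)$, it follows that

$$\begin{aligned}
U(\Psi x)-U(x)&\le-\|g\|^2+\ell\|g\|+2\kappa\ell\|g\|+\kappa(\|g\|+\ell)\ell\\
&\le-\tfrac12\|g\|^2+9\kappa^2\ell^2.
\end{aligned} \tag{3.6}$$

Let $\overline Q$ be the average of $Q$ over $[x,\Psi x]$. We have $\dot g_s=-(Q+E)g$, $Q^2\le Q$ and $(I-\overline Q)^2\le I-\overline Q$. Hence

$$\begin{aligned}
\ell^2&\le2\langle\overline Qg,g\rangle+2h^2L^2\|g\|^2,\\
\|g_1\|^2&\le\|g\|^2-\langle\overline Qg,g\rangle+(2hL+h^2L^2)\|g\|^2.
\end{aligned}$$

Consequently,

$$\ell^2\le2(\|g\|^2-\|g_1\|^2)+5hL\|g\|^2. \tag{3.7}$$

Set $V=4U+72\kappa^2\|G\|^2$. Since $45\kappa^2hL<1/4$, inequalities (3.6) and (3.7) give (3.1). Also

$$\|\nabla V\|\le\big(16\kappa+144\kappa^2(1+hL)\big)\|G\|\le200\kappa^2\|G\|,$$

which gives (3.2).

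*Step 4. We remove the extra assumptions.* In finite dimension, mollify $F$ and $P$. This preserves all hypotheses, and the corresponding mappings $\Psi$ converge uniformly. If we normalize $V(0)=0$, the corresponding functions $V$ are locally equi-Lipschitz by (3.2). A subsequence converges locally uniformly, and (3.1)–(3.3) pass to the limit.

For general $H$, let $Y$ range over the finite-dimensional subspaces of dimension at least two, directed by inclusion. The mappings $P_YF|_Y$ and $P_YP|_Y$ satisfy the hypotheses on $Y$. They give $\Psi_Y$ and $V_Y$, with $V_Y(0)=0$.

We have $\Psi_Yx=\Psi x$ as soon as $Y$ contains $x$, $Fx$ and $\Psi x$. The $\Psi_Y$ are equi-Lipschitz, so they converge to $\Psi$ uniformly on every segment. By (3.2), the net $V_Y(x)$ is eventually bounded for each $x$. Let $V(x)$ be its limit along a fixed ultrafilter containing all tails. Again (3.1)–(3.3) pass to the limit. □

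A Lyapunov function alone gives neither compactness nor convergence of an orbit. We obtain both from (3.3).

**Theorem 3.2.** *Let $F:H\to H$ be $L$-Lipschitz and $\mu$-strongly monotone in the mean. Let $\phi:H\to\mathbb R\cup\{+\infty\}$ be proper, convex and lower semicontinuous, and let $0<h\le h_0$. If the sequence*

$$z_{n+1}=\operatorname{prox}_{h\phi}(z_n-hFz_n),\quad n\ge0, \tag{3.8}$$

*is bounded, then it converges strongly to a point $z$ with*

$$\langle Fz,y-z\rangle+\phi(y)\ge\phi(z),\quad\forall y\in H. \tag{3.9}$$

*In particular, (3.9) has a solution whenever $\operatorname{dom}\phi$ is bounded.*

*Proof.* Apply Theorem 3.1 with $P=\operatorname{prox}_{h\phi}$. The fixed points of $\Psi$ are the solutions of (3.9), so it suffices to prove convergence. Put

$$s_j=\|z_{j+1}-z_j\|=\|Gz_j\|,\qquad\Delta(m,n)=\|z_m-z_n\|+s_m\quad(m\le n).$$

Let $\Gamma_{mn}$ be the closed polygon $z_m,z_{m+1},\dots,z_n,z_m$.

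*Step 1. Two estimates for $\Gamma_{mn}$.* We have $\|G\|\le2\Delta(m,n)$ on $[z_m,z_n]$, and $\|G\|\le3s_j$ on $[z_j,z_{j+1}]$. Thus (3.1)–(3.3) give constants $c_1,c_2>0$, independent of $m,n$, such that

$$\sum_{j=m}^{n-1}s_j^2\le c_1^2\Delta(m,n)^2,\qquad\Big|\oint_{\Gamma_{mn}}a\,db\Big|\le c_2\Delta(m,n)^2 \tag{3.10}$$

for all $1$-Lipschitz $a,b$. If $D$ is the diameter of the orbit, then $\Delta(m,n)\le2D$. In particular, $s_j\to0$.

*Step 2. There is $R\ge1$ such that*

$$\|z_m-z_l\|\le R\,\Delta(m,n)\quad\text{whenever }m\le l\le n. \tag{3.11}$$

Put $N_0=\lceil64c_1^2\rceil$ and choose $R$ with

$$R/2-2-N_0c_1>9c_2(N_0+1).$$

Suppose that (3.11) fails for some $m_0\le l\le n_0$. Among the violating pairs with $m_0\le m\le l\le n\le n_0$, choose one that minimizes $\Delta=\Delta(m,n)$. Then $\Delta>0$, since otherwise $z_m$ is a fixed point and $z_l=z_m$.

Write $\rho(x)=\|x-z_l\|$. Call an edge $[z_j,z_{j+1}]$, $m\le j<n$, *long* if $s_j>\Delta/8$. By (3.10), there are at most $N_0$ long edges, each of length at most $c_1\Delta$. By the choice of $R$, there is a closed interval

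$$J\subset[(R/2+1)\Delta,(R-1)\Delta],\qquad|J|=9c_2\Delta,$$

such that no long edge meets the shell $\rho^{-1}(J)$. The closing edge $[z_n,z_m]$ also misses the shell, because $\rho>(R-1)\Delta$ on it.

Let $\Gamma^-$ and $\Gamma^+$ be the intersections of the shell with the paths $z_m,\dots,z_l$ and $z_l,\dots,z_n$, respectively. Both are nonempty. Suppose that their distance is at least $\Delta/8$, and take

$$a=\min\{\Delta/8,\operatorname{dist}(\cdot,\Gamma^-)\},\qquad b=P_J\circ\rho.$$

The function $b$ is locally constant off the shell. Also $a=0$ on $\Gamma^-$ and $a=\Delta/8$ on $\Gamma^+$. Hence

$$\oint_{\Gamma_{mn}}a\,db=\frac\Delta8\big(b(z_n)-b(z_l)\big)=\frac98c_2\Delta^2,$$

contrary to (3.10).

So there are edges $[z_{m'},z_{m'+1}]$ and $[z_{n'},z_{n'+1}]$, with $m\le m'<l\le n'<n$, that meet the shell and are less than $\Delta/8$ apart. Neither is long. Therefore $\Delta(m',n')<\Delta/2$, while $\rho(z_{m'})>R\Delta/2$. The pair $(m',n')$ violates (3.11), which contradicts minimality.

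*Step 3. The orbit is totally bounded.* Otherwise there are $\varepsilon>0$ and $l_0<l_1<\cdots$ such that the points $z_{l_i}$ are pairwise at least $6\varepsilon$ apart. Put $w=\varepsilon/(5R)$. We may assume that $s_j\le w$ for $j\ge l_0$.

Fix $N$ and consider the polygonal path of the orbit from $z_{l_0}$ to $z_{l_{N+1}}$. For $1\le i\le N$, let $\Gamma_i^-$ and $\Gamma_i^+$ be its parts before and after index $l_i$ that lie in the shell $\varepsilon\le\|x-z_{l_i}\|\le2\varepsilon$.

These two sets are at least $w$ apart. If they were not, there would be $m<l_i\le n$ with $\Delta(m,n)<4w$ and $\|z_m-z_{l_i}\|\ge\varepsilon-w\ge4Rw$, contrary to (3.11). Different shells are at least $2\varepsilon$ apart. Take

$$a=\min\Big\{w,\operatorname{dist}\Big(\cdot,\bigcup_i\Gamma_i^-\Big)\Big\},\qquad b=P_{[\varepsilon,2\varepsilon]}\big(\operatorname{dist}(\cdot,\{z_{l_1},\dots,z_{l_N}\})\big).$$

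As in Step 2, each shell contributes exactly $w\varepsilon$ to the integral of $a\,db$ along the path. The closing edge contributes at most $wD$ in absolute value. By (3.10), $Nw\varepsilon-wD\le4c_2D^2$ for every $N$, which is impossible.

*Step 4. Conclusion.* By Step 3, some subsequence converges strongly. Take $m,n$ in (3.11) from this subsequence. Since $s_m\to0$, the whole sequence converges. □

We now answer Question 1(i). The iterates of (1.3) can leave $C$, so we take $f$ to be defined on $H$. A contraction given on $C$ extends to $H$ as $f\circ P_C$.

**Theorem 3.3.** *Let $\Theta$ satisfy (A1)–(A4), and let $\varphi:C\to\mathbb R$ be convex and lower semicontinuous. Let $T:C\to C$ be $k$-strictly pseudocontractive, let $B:C\to H$ be $\alpha$-inverse-strongly monotone, and assume $\Omega\ne\emptyset$. Let $A$ be bounded, self-adjoint and strongly positive, let $f:H\to H$ be a Lipschitz $\beta$-strong pseudocontraction, and let (1.7) hold. Assume that*

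(D1) $\alpha_n\in(0,1]$, $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$;

(D2) $\delta_n\in[0,1]$ *and* $0<\liminf\delta_n\le\limsup\delta_n<1$;

(D3) $\beta_n\in[k,1]$ *and* $\limsup\beta_n<1$;

(D4) $0<\inf\lambda_n\le\sup\lambda_n<2\alpha$;

(D5) $\inf r_n>0$.

*Suppose that the sequence $\{x_n\}$ generated by (1.3) is bounded. This is automatic if $C$ is bounded or if $\limsup_{\|x\|\to\infty}\|f(x)\|/\|x\|<\overline\gamma_1/\gamma$.*

*Then $\{x_n\}$ is relatively compact, and its cluster set is a point or an arc contained in $S=\mathrm{VI}(A-\gamma f,\Omega)$. In particular, $S\neq\emptyset$ and $\operatorname{dist}(x_n,S)\to0$. If $S$ contains no arc, then $\{x_n\}$ converges strongly to a point of $S$.*

*Proof.* The set $\Omega$ is closed and convex. We use $F,F_0,K,\nu$ from Lemma 2.4 and put $\rho_n=\|x_n-v_n\|$. The letter $M$ denotes constants that may change from line to line and do not depend on $n$ or $h$. There are six steps.

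*Step 1. Basic estimates.* Let $p\in\Omega$. Lemma 2.2 and the firm nonexpansiveness of $T_{r_n}$ and $P_C$ give

$$\begin{aligned}
\|v_n-p\|^2\le{}&\|x_n-p\|^2-\|x_n-u_n\|^2-\lambda_n(2\alpha-\lambda_n)\|By_n-Bp\|^2\\
&-\|y_n-v_n-\lambda_n(By_n-Bp)\|^2.
\end{aligned} \tag{3.12}$$

If $C$ is bounded, then $\|x_{n+1}\|\le(\delta_n+M\alpha_n)\|x_n\|+M$, so $\{x_n\}$ is bounded. Under the growth condition on $f$, boundedness follows from the estimate

$$\|x_{n+1}-p\|\le(1-\alpha_n\overline\gamma_1)\|x_n-p\|+\alpha_n\|\gamma f(x_n)-Ap\|,$$

which holds for large $n$.

Next write

$$x_{n+1}=\delta_nx_n+(1-\delta_n)v_n-\alpha_n\big(Fx_n+A(v_n-x_n)\big).$$

Expanding the square and using (3.12), we get

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-\delta_n(1-\delta_n)\rho_n^2-2\alpha_n\langle Fx_n,x_n-p\rangle+M\alpha_n(\rho_n+\alpha_n).$$

By (D2) and Young's inequality, there is $c>0$ such that, for large $n$,

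$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2c\rho_n^2-2\alpha_n\langle Fx_n,x_n-p\rangle+M\alpha_n^2. \tag{3.13}$$

This holds uniformly for $p$ in a bounded subset of $\Omega$.

*Step 2. If $\rho_n\to0$ and $x_n\rightharpoonup q$ along a subsequence, then $q\in\Omega$.* Along this subsequence, (3.12) gives $x_n-u_n\to0$ and $y_n-v_n\to0$. Hence $y_n-u_n\to0$, and $u_n-Tu_n\to0$ by (D3).

Passing to a further subsequence, we have $\lambda_n\to\lambda\in(0,2\alpha)$, so $y_n-P_C(I-\lambda B)y_n\to0$. The definition of $T_r$ gives $u_n=T_1(u_n+(x_n-u_n)/r_n)$, so $u_n-T_1u_n\to0$. Now apply Lemma 2.2 to $T$, $P_C(I-\lambda B)$ and $T_1$.

*Step 3. The sequence is relatively compact, and $\operatorname{dist}(x_n,\Omega)\to0$.* Put $R=\sup\|x_n\|$ and fix $p_0\in\Omega$. For small $h>0$, the mappings

$$\Phi_t(p)=P_\Omega\big(p-h(F_0p-Kte)\big),\qquad|t|\le R,$$

are $(1-h\nu/2)$-contractions. They preserve the bounded set

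$$\Omega_0=\{p\in\Omega:\|p-p_0\|\le2(\|F_0p_0\|+KR)/\nu\}.$$

As in Hutchinson's construction [22], the mapping $D\mapsto\overline{\operatorname{conv}}\bigcup_{|t|\le R}\Phi_t(D)$ is a contraction in the Hausdorff metric on the nonempty compact convex subsets of $\Omega_0$. Let $D_h$ be its fixed point, and put

$$p_n=P_{D_h}x_n,\qquad g_n=F_0p_n-K\langle x_n,e\rangle e,\qquad p_n'=P_\Omega(p_n-hg_n)\in D_h,$$

$$\theta_n=h^{-1}\langle p_n-hg_n-p_n',\,x_n-p_n'\rangle.$$

The $g_n$ are bounded independently of $h$, and $\|p_n-p_n'\|\le h\|g_n\|$. Since $p_n'\in D_h$, the projection inequality gives $\langle p_n-p_n',x_n-p_n'\rangle\ge0$. Hence $\langle g_n,x_n-p_n\rangle\ge-\theta_n-Mh$.

Let $d_n=\|x_n-p_n\|$. From $Fx_n=F_0x_n-F_0p_n+g_n$ we obtain

$$\langle Fx_n,x_n-p_n\rangle\ge\nu d_n^2-\theta_n-Mh.$$

Taking $p=p_n$ in (3.13) yields

$$d_{n+1}^2\le(1-2\nu\alpha_n)d_n^2+2\alpha_n\big(Mh+M\alpha_n+\theta_n-c\rho_n^2/\alpha_n\big).$$

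We claim that $\limsup(\theta_n-c\rho_n^2/\alpha_n)\le0$. Suppose that this expression exceeds a positive number along a subsequence. Then $\rho_n\to0$ along it, because $\theta_n$ is bounded. By Step 2 we may assume that $x_n\rightharpoonup q\in\Omega$. The vectors $p_n-hg_n-p_n'$ lie in a compact set and have nonpositive inner product with $q-p_n'$. Thus $\limsup\theta_n\le0$ along the subsequence, a contradiction.

Lemma 2.1 now gives $\limsup\operatorname{dist}(x_n,D_h)^2\le Mh$. Since $D_h\subset\Omega$ is compact and $h$ is arbitrarily small, Step 3 follows.

*Step 4. Limit curves.* Put $t_n=\sum_{j<n}\alpha_j$. Summing (3.13) with $p=P_\Omega x_m$ gives, for large $m\le n$,

$$\|x_n-x_m\|\le2\operatorname{dist}(x_m,\Omega)+M\sqrt{t_n-t_m}. \tag{3.14}$$

In particular, $x_{n+1}-x_n\to0$. For $t\in[0,1]$, set $X_m(t)=x_n$ when $t_n\le t_m+t<t_{n+1}$.

By Step 3, (3.14) and the Arzelà–Ascoli argument, every subsequence of $\{X_m\}$ has a uniformly convergent subsequence. We call its limit $\xi:[0,1]\to\Omega$ a *limit curve*. It is Hölder continuous with exponent $1/2$. Summing (3.13) shows that

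$$\|\xi(t)-p\|^2\le\|\xi(s)-p\|^2-2\int_s^t\langle F\xi(\tau),\xi(\tau)-p\rangle\,d\tau \tag{3.15}$$

for $p\in\Omega$ and $s\le t$. Thus, if $\xi$ is constant on a nondegenerate interval, its value there belongs to $S$.

*Step 5. There is $W:\Omega\to\mathbb R$, Lipschitz on bounded sets, such that $W(S)$ has Lebesgue measure zero and every limit curve satisfies*

$$W(\xi(t))\le W(\xi(0))-\|\xi(t)-\xi(0)\|^2,\quad0\le t\le1. \tag{3.16}$$

Apply Theorem 3.1 with $P=P_\Omega$, obtaining $\Psi_h,G_h,V_h$. On $\Omega$ we have $\|G_hx\|\le h\|Fx\|$. By (3.2), the functions $W_h=(V_h-V_h(p_0))/h$ are therefore equi-Lipschitz on bounded subsets of $\Omega$. Let $W$ be their pointwise limit along an ultrafilter as $h\to0$.

Given a limit curve, put $\xi_j=\xi(jh)$ and $\eta_j=\Psi_h^j\xi(0)$ for $jh\le1$. Since $\|\eta_{j+1}-\eta_j\|\le h\|F\eta_j\|$, Gronwall's inequality bounds the $\eta_j$ independently of $h$. By (3.15) and the nonexpansiveness of $P_\Omega$,

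$$\begin{aligned}
\|\xi_{j+1}-\eta_{j+1}\|^2&\le\|\xi_j-\eta_{j+1}\|^2-2h\langle F\xi_j,\xi_j-\eta_j\rangle+Mh^{3/2},\\
\|\xi_j-\eta_{j+1}\|^2&\le\|\xi_j-\eta_j\|^2+2h\langle F\eta_j,\xi_j-\eta_j\rangle+Mh^2.
\end{aligned}$$

Adding these inequalities and applying Gronwall's inequality again gives $\|\xi_j-\eta_j\|^2\le M\sqrt h$. For $N=\lfloor t/h\rfloor$, (3.1) and the Cauchy–Schwarz inequality give

$$W_h(\eta_0)-W_h(\eta_N)\ge\frac1h\sum_{j<N}\|\eta_{j+1}-\eta_j\|^2\ge\|\eta_N-\eta_0\|^2.$$

Passing to the limit proves (3.16).

For $\tau\in\mathbb R$, let $\zeta(\tau)$ be the unique element of $\mathrm{VI}(F_0-K\tau e,\Omega)$. Strong monotonicity makes $\zeta$ Lipschitz with constant $K/\nu$. Put $\psi(\tau)=\langle\zeta(\tau),e\rangle-\tau$. Then

$$F_0\zeta(\tau)-K\tau e=F\zeta(\tau)+K\psi(\tau)e. \tag{3.17}$$

Consequently, $z\mapsto\langle z,e\rangle$ is a homeomorphism of $S$ onto $\psi^{-1}(0)$, with inverse $\zeta$.

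Identity (3.17) also gives $\|G_h\zeta(\tau)\|\le hK|\psi(\tau)|$. By (3.2), the locally Lipschitz function $W_h\circ\zeta$ satisfies $|(W_h\circ\zeta)'|\le M|\psi|$ almost everywhere. Hence

$$|W(\zeta(\tau_2))-W(\zeta(\tau_1))|\le M\int_{\tau_1}^{\tau_2}|\psi(\tau)|\,d\tau,\qquad\tau_1\le\tau_2.$$

Thus $W\circ\zeta$ is locally Lipschitz and has derivative zero at every point of $\psi^{-1}(0)$. It therefore maps that set onto a null set, namely $W(S)$.

*Step 6. Every cluster point belongs to $S$.* The sequence $w_n=W(P_\Omega x_n)$ is bounded, and $w_{n+1}-w_n\to0$. Suppose that it does not converge. Choose

$$\liminf w_n<a<b<\limsup w_n,\qquad a\notin W(S).$$

There are $m_i<n_i$, with $m_i\to\infty$, such that $w_{m_i}\le a$, $w_{n_i}\ge b$, and $w_j>a$ for $m_i<j\le n_i$. Then $w_{m_i}\to a$, and (3.14) gives $\liminf(t_{n_i}-t_{m_i})>0$.

A limit curve of $\{X_{m_i}\}$ therefore satisfies $W(\xi(t))\ge a=W(\xi(0))$ for small $t$. By (3.16) it is constant near $0$, so $\xi(0)\in S$. This contradicts the choice of $a$.

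Hence $w_n$ converges, and (3.16) shows that every limit curve is constant. Each cluster point is the initial value of a limit curve, so it belongs to $S$. The cluster set is compact, and it is connected because $x_{n+1}-x_n\to0$. Since $S$ is homeomorphic to a subset of $\mathbb R$, the cluster set is a point or an arc. □

Arcs of solutions are exceptional in the following sense.

**Corollary 3.4.** *Keep the assumptions of Theorem 3.3 on the data and parameters, and replace $f$ by $f+se$. For all but countably many $s\in\mathbb R$, every bounded sequence generated by (1.3) converges strongly to a solution of the corresponding variational inequality.*

*Proof.* If $K=0$, the solution is unique. Otherwise each solution $z$ equals $\zeta(\tau)$, where $\tau=\langle z,e\rangle+\gamma s/K$ and $\psi(\tau)=-\gamma s/K$. An arc of solutions forces this level set of $\psi$ to contain an interval. Only countably many level sets can do so. □

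Next we show that the threshold in (1.7) cannot be raised.

**Theorem 3.5.** *Fix $A$ as in Theorem 3.3, $\beta\in(0,1)$, and sequences satisfying (D1)–(D5). Suppose that $\gamma\beta>(\overline\gamma_1+\overline\gamma_2)/2$, or that equality holds and $\dim H<\infty$. Take $T=I$, $B=0$, $\Theta=0$ and $\varphi=0$.*

*Then there are a disc $C$ and a bounded linear $\beta$-strong pseudocontraction $f$ such that $S=\{0\}$, while for every $x_1\in C\setminus\{0\}$ the sequence (1.3) is bounded and does not converge to $0$. If $\gamma\beta>\big((\overline\gamma_1^2+\overline\gamma_2^2)/2\big)^{1/2}$, then $f$ can be chosen to be a $\beta$-contraction.*

*Proof.* Choose a plane $Y$ on which the compression of $A$ has eigenvalues $c\pm g$, with $g\ge0$ and $c\le\gamma\beta$. Write this compression as $cI+D$, where $D$ has trace zero. Let $J$ be the rotation by $\pi/2$ on $Y$, extended by zero on $Y^\perp$. Let $C$ be the closed unit disc of $Y$, and put

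$$\gamma f=cI+bJ,\qquad b>g.$$

Then $f$ is a $\beta$-strong pseudocontraction. For $t\in[0,1]$, the operator $tD-bJ$ on $Y$ has trace zero and determinant $b^2-t^2g^2>0$. Its eigenvalues are therefore nonzero and purely imaginary. At a solution $z$, the vector $(D-bJ)z$ is a real multiple of $z$. Hence $S=\{0\}$.

The sequence is bounded because $C$ is. Put $\xi_n=P_Yx_n$. Then $v_n=\theta_n\xi_n$ for some $\theta_n\in(0,1]$, and

$$\xi_{n+1}=\sigma_n\xi_n-\alpha_n(\theta_nD-bJ)\xi_n$$

with real $\sigma_n$. Thus $\xi_n\ne0$ for every $n$.

When $\xi_n\in C$, the recursion reads $\xi_{n+1}=\xi_n-\alpha_n(D-bJ)\xi_n$. There is an inner product on $Y$ for which $D-bJ$ is skew-symmetric, and this step does not decrease the corresponding norm. So $\xi_n\not\to0$.

Finally, $\|\gamma f\|=(c^2+b^2)^{1/2}$. A suitable choice of $Y$ and $b$ brings this number arbitrarily close to the quadratic mean of $\overline\gamma_1,\overline\gamma_2$. This proves the last assertion. □

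**Example 3.6.** An arc of cluster points can already occur at the endpoint of (1.4). Let $H=\mathbb R^2$, $C=[-1,1]^2$, $A=\operatorname{diag}(1,3)$, $\gamma=2$, $\beta=1/2$ and $f(s,t)=(s,t-2)/2$. Let $B,\Theta,\varphi$ vanish, and fix $x_1$ and sequences satisfying (D1)–(D5). Here $(A-\gamma f)(s,t)=(0,2t+2)$. The sets

$$C_j=\{(s,t)\in C:t\ge-4^{-j}(2+(-1)^js)\},\quad j\ge1,$$

decrease to $[-1,1]\times[0,1]$. The variational inequality on $C_j$ has the single solution $q_j=((-1)^j,-3\cdot4^{-j})$.

For $0<\varepsilon_j\le2^{-j}$, the mapping $T^{(m)}=I-\sum_{j\le m}\varepsilon_j(I-P_{C_j})$ is nonexpansive and has fixed point set $C_m$. By Theorem 3.3, the sequence generated with $T^{(m)}$ is within $1/m$ of $q_m$ at some index $n_m>n_{m-1}$.

Each iterate depends continuously on $T$ in the uniform norm. We can therefore choose the later $\varepsilon_j$ successively so small that the sequence generated with $T=\lim T^{(m)}$ satisfies $\|x_{n_m}-q_m\|\le2/m$ for all $m$. Its cluster set is the whole segment $S=[-1,1]\times\{0\}$.

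**Remark 3.7.** For a contraction satisfying (1.4), boundedness is automatic and $S$ is a singleton. Thus, for real-valued $\varphi$, Theorem 3.3 recovers the convergence of $\{x_n\}$ in [5, Theorem 3.1]. It needs no conditions on the successive differences of $\beta_n,\lambda_n,r_n$. In the strongly monotone case, such conditions can also be removed by Maingé's technique [6].

## 4. Applications

We first apply Theorems 3.1 and 3.2 to the projection method. Let $N_C$ denote the normal cone of $C$.

**Theorem 4.1.** *Let $C$ have diameter $D<\infty$. Let $F:H\to H$ be $L$-Lipschitz and $\mu$-strongly monotone in the mean, and put $M=\sup_C\|F\|$. For $z_0\in C$, the sequence $z_{n+1}=P_C(z_n-h_0Fz_n)$ converges strongly to a point of $\mathrm{VI}(F,C)$, and*

$$\min_{1\le n\le N}\operatorname{dist}\big(0,Fz_n+N_C(z_n)\big)\le400\kappa^2\sqrt{\frac{LDM}N}. \tag{4.1}$$

*Proof.* Convergence follows from Theorem 3.2. Since $\|G\|\le h_0M$ on $C$, inequalities (3.1) and (3.2) give

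$$\sum_{n\ge0}\|z_{n+1}-z_n\|^2\le200\kappa^2h_0DM=DM/L.$$

The vector $(z_n-z_{n+1})/h_0+Fz_{n+1}-Fz_n$ belongs to $Fz_{n+1}+N_C(z_{n+1})$ and has norm at most $2\|z_{n+1}-z_n\|/h_0$. This proves (4.1). □

**Remark 4.2.** Residual bounds for nonmonotone problems commonly assume a Minty or weak Minty solution [23]. In the unconstrained case this is a zero $z$ of $F$ with $\langle Fx,x-z\rangle\ge-\rho\|Fx\|^2$ for all $x$.

Condition (1.5) does not imply that such a point exists. The mapping

$$F(s,t)=(t-\sin s,\ 3t-s)$$

satisfies (1.6) with $\mu=1$, is not a gradient, and has exactly three zeros, all nondegenerate. Near a zero other than $z$ it takes all small values. Hence the weak Minty inequality fails for every zero $z$ and every $\rho$.

Finally, we give a fixed point theorem. Lipschitz continuity alone does not ensure a fixed point on a noncompact convex set [24]. On a bounded closed convex set, it is enough to add strong pseudocontractivity in the mean.

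**Theorem 4.3.** *Let $C$ be bounded, and let $T:H\to H$ be Lipschitz with $T(C)\subset C$. Suppose that there is $\beta<1$ such that*

$$\frac1{2\pi}\int_0^{2\pi}\langle T(x+ru_\theta),u_\theta\rangle\,d\theta\le\beta r \tag{4.2}$$

*for every circle as in (1.5). Then $T$ has a fixed point in $C$. For every sufficiently small $h>0$ and every $z_0\in C$, the Mann iteration $z_{n+1}=(1-h)z_n+hTz_n$ converges strongly to a fixed point of $T$.*

*Proof.* The mapping $F=I-T$ is Lipschitz and $(1-\beta)$-strongly monotone in the mean. For $h\le\min\{1,h_0\}$ the iterates remain in $C$. Apply Theorem 3.2 with $\phi=0$. □
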